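# Sharp Coherence Thresholds for Hierarchically Block-Sparse Recovery With Prior Support Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Lu, Wu, Xu, Wang and Poor gave coherence conditions for hierarchical block orthogonal matching pursuit with prior support information (HiBOMP-P). Their conditions involve the unknown signal amplitudes and deteriorate linearly with the length of the inactive blocks. We improve them in two ways. For HiBOMP-P itself, we correct an error, replace the linear dependence by a square root, and show that the new bound is attained. We then determine the exact amplitude-free threshold for any number of modes, with prior support information. A recursion on the hierarchy turns the coherences into one number $\chi$. If $\chi$ is finite, a gated soft-thresholding algorithm recovers every admissible signal at a linear rate. If $\chi$ is infinite, no algorithm succeeds for all matrices with these coherences. The number $\chi$ is also the exact minimax noise amplification.

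***Index Terms*—** Block coherence, exact recovery conditions, hierarchical sparsity, iterative thresholding, prior support information.

## I. Introduction

We study the recovery of a structured vector $x\in\mathbb C^N$ from $y=Dx$, where $D\in\mathbb C^{M\times N}$ has unit-norm columns. Our aim is to find how large the correlations between columns may be when $x$ is hierarchically sparse and prior support information (PSI) is available.

*Compressed sensing (CS):* Cut $x$ into *unit blocks* $x_i$ of length $d$, and let $D_i$ be the corresponding submatrices.

**Definition 1.** The coherence $\mu$ is the largest modulus of an inner product between distinct columns. The sub-coherence $\nu$ is the same maximum within unit blocks. Let $\theta_s$ be the largest value of $\|D_I^{\rm H}D_J\|_2$ over disjoint sets $I,J$ of at most $s$ unit blocks. The block coherence is $\mu_B=\theta_1/d$, and the hierarchical block coherence of [1] is $\mu_{sd}=\theta_s/(sd)$.

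Tropp [2] proved that orthogonal matching pursuit (OMP) recovers all $K$-sparse vectors if $(2K-1)\mu<1$. For $K$ nonzero unit blocks, Eldar *et al.* [3] obtained the condition
$$(d-1)\nu+(2K-1)d\mu_B<1.\tag{1}$$

*Hierarchical compressed sensing (HCS):* Here the unit blocks are the leaves of a tree.

**Definition 2.** The root has mode $0$. For $1\le t\le n$, each node of mode $t-1$ has $N_t$ children of mode $t$. The nodes of mode $n$ are the unit blocks. A node is *active* if $x$ does not vanish on it. For $1\le k_t\le N_t$, the vector $x$ is $(k_1,\dots,k_n)$ *hierarchically block-sparse* if each node of mode $t-1$ has at most $k_t$ active children.

For two modes, Sprechmann *et al.* [4] gave sufficient conditions for a convex program, using coherences between sparse subsets of different groups. Roth *et al.* [5] proved that hierarchical hard thresholding pursuit succeeds under the restricted isometry condition $\delta_{3k_1,2k_2}<1/\sqrt3$. Separate column coherences within and between subdictionaries appear in [6], [7].

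*HCS with prior information:* For $d=1$ and no hierarchy, Herzet *et al.* [8] found the sharp condition $(2K-g+b-1)\mu<1$ when the PSI has $g$ good and $b$ bad atoms. Amplitude-dependent conditions appear in [9]. The sharp restricted orthogonality condition of Cai and Zhang [10] for $\ell_1$ minimization was extended to PSI in [11].

The closest work is that of Lu *et al.* [1], who introduced HiBOMP-P and stated exact recovery conditions (ERCs) for it [1, Thms. 1–3]. Take $n=2$, orthonormal first-mode blocks, no PSI, and $d^*=k_2d$. Their first-mode condition is then
$$\big((1+\lceil N_2/k_2\rceil)k_1-1\big)\,d^*\mu_{d^*}<1,\tag{2}$$
and their second-mode conditions restrict the amplitudes of $x$.

Two questions remain. *What is the best coherence condition for a selection step of HiBOMP-P?* And *what is the best condition that any algorithm can achieve for all amplitudes?* We prove the following.

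1. **Theorems 1 and 2** give new ERCs for HiBOMP-P. The factor $\lceil N_2/k_2\rceil$ in (2) becomes $\sqrt{N_2/k_2}$, which is optimal for this algorithm. They also correct [1, Thms. 1 and 2], which can fail as printed (Example 1).
2. **Theorem 3**, our main result, gives a necessary and sufficient coherence condition for amplitude-free recovery, for every $n$ and with PSI. In the setting of (2), the single inequality
$$(2k_1-1)\,d^*\mu_{d^*}<1\tag{3}$$
now suffices for complete recovery, whatever $N_2$ and the amplitudes are. HiBOMP-P, OMP and $\ell_1$ minimization all fall short of this threshold (Examples 2 and 3), so we give an algorithm that attains it.
3. **Theorem 4** shows that the same algorithm attains the exact minimax error under bounded noise.
4. **Corollary 2** determines, for two modes, exactly when PSI disjoint from the support improves the threshold.

Section II sets up the model and the algorithms. Sections III and IV state the results, Section V proves the theorems, and Section VI gives examples.

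## II. Preliminaries

### A. Notation

Put $K_t=k_{t+1}\cdots k_n$, with $K_n=1$. A subscript that is a node or a set of unit blocks denotes restriction. Nodes of mode $n-1$ are called *cells*. Two nodes *separate at mode $t$* if their last common ancestor has mode $t-1$.

We write $|u|$ for the vector of unit-block norms $\|u_i\|_2$, and $\|u\|_{2,1}$ for their sum. Inequalities between real vectors are entrywise. For an integer $\sigma$ and a vector $u$ on one cell, put
$$\|u\|_{(\sigma)}=\max_{|I|=\sigma}\frac{\|u_I\|_2}{\sqrt\sigma},\qquad \|u\|_*=\max\Big\{\sum_i g_i\|u_i\|_2:\ g\ge0,\ \|g\|_{(\sigma)}\le1\Big\}.$$
Both norms are monotone functions of $|u|$. The second is a rescaled $k$-support norm [12]. For a full-length vector, $\|u\|_{(\sigma),\infty}$ is the maximum of $\|u_j\|_{(\sigma)}$ over the cells $j$.

### B. Mathematical Formulation

**Definition 3.** The PSI is a set of *marked* nodes that contains the root and is closed under taking parents. Each non-leaf node $v$ of mode $t-1$ has an integer *budget* $b_v$.

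- If $v$ is unmarked, then $b_v=k_t$.
- If $v$ is marked, then $b_v$ lies between $0$ and the number of its unmarked children, and $b_v>0$ when it has no marked child.

The class $\Sigma$ consists of all $x$ for which each $v$ has at most $b_v$ active unmarked children.

Marked nodes may be inactive, so wrong PSI is allowed. If at least $g$ marked children of $v$ are known to be active, one may take $b_v=k_t-g$. Without PSI, only the root is marked and its budget is $k_1$.

The model of [1] uses a support estimate $\Theta$ and a set $\Theta^{*\Delta}$ of zero unit blocks inside active nodes. To represent it, mark $\Theta$ and all proper ancestors of the members of $\Theta\cup\Theta^{*\Delta}$.

The unmarked children of a node with budget zero, and their descendants, are *void*. Every $x\in\Sigma$ vanishes on them. A *full pattern* is a subtree that contains all marked nodes and in which every non-leaf node $v$ has exactly $b_v$ unmarked children. The active nodes of any $x\in\Sigma$ lie in a full pattern.

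Let $r_j$ be the number of marked unit blocks in cell $j$. Fix a *scale* $1\le\sigma\le k_n$ such that every marked cell satisfies
$$r_j+2b_j\ge2\sigma,\qquad\text{or}\qquad b_j=0\ \text{ and }\ r_j\ge\sigma.\tag{4}$$
The choice $\sigma=1$ is always allowed. Without PSI, so is $\sigma=k_n$.

**Definition 4.** Fix $\nu,\omega_1,\dots,\omega_n\ge0$ with $(d-1)\nu<1$ and $\omega_n\le1$. The class $\mathcal D$ consists of the matrices with unit-norm columns, and any number of rows, such that:

- the sub-coherence is at most $\nu$;
- $\|D_i^{\rm H}D_{i'}\|_2\le\omega_n$ for distinct unit blocks of one cell;
- $\|D_I^{\rm H}D_J\|_2\le\sigma\omega_t$ whenever $I,J$ are sets of $\sigma$ unit blocks in two cells that separate at mode $t<n$.

The last two bounds always hold with $\omega_n=d\mu_B$ and $\omega_t=d\mu_{\sigma d}\le d\mu_B$ for $t<n$. For cells $j,j'$, let $\omega(j,j')=\omega_t$ if they separate at mode $t$, and let $\omega(j,j)=\omega_n$.

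**Definition 5.** Put $a=1-(d-1)\nu+\omega_n\in(0,2]$, $\omega_0=0$, $\Delta_t=\omega_t-\omega_{t-1}$, and
$$A_{t,\tau}=\sum_{t'=t+1}^{\tau}\Delta_{t'}K_{t'-1},\qquad \bar A_t=\max_{t\le\tau\le n}A_{t,\tau},\qquad R_t=a-A_{t,n}-\bar A_t .$$
Give each marked unit block $u$ the value $\chi_u=1/a$. Working upward, define for each marked node $v$ of mode $t-1<n$
$$X_v=\frac{2b_vK_t}{R_t}+\sum_{u\text{ marked child of }v}\chi_u,\qquad \chi_v=\frac{X_v}{1-\Delta_tX_v}.\tag{5}$$
The first term is omitted when $b_v=0$. If every denominator that occurs is positive, let $\chi=\chi_{\rm root}$. Otherwise let $\chi=\infty$.

### C. Recovery Algorithms

*HiBOMP-P* [1] searches the tree depth first and completes one node before it leaves it. Consider one selection step. Let $F$ be the set of unit blocks projected out, namely the PSI and the earlier selections. Let $\ddot A=P_F^\perp D$, where $P_F^\perp$ projects onto the orthogonal complement of the range of $D_F$. As in [1], we absorb into $x$ the optional weights placed on $\Theta^{*\Delta}$. The step selects a candidate child $u$ of the current node that maximizes the score $\|\ddot A_u^{\rm H}\ddot Ax\|_2$.

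Call a candidate *correct* if it meets $\operatorname{supp}(x)\setminus F$. We use three families of sets of unit blocks.

- $I_1,\dots,I_k$, with $k\ge1$, are the parts of $\operatorname{supp}(x)\setminus F$ in the correct candidates. Each has size at most $s$.
- $J_1,J_2,\dots$ are the other candidates with $F$ removed. Each has size at most $\bar s$.
- $O_1,\dots,O_{k^\circ}$ partition the rest of $\operatorname{supp}(x)\setminus F$. Each has size at most $s^\circ$.

Let $I,J,O$ be the unions. On each, $\|\cdot\|_{2,\infty}$ is the largest $\ell_2$ norm of a part. Put $\rho=\|x_O\|_{2,\infty}/\|x_I\|_{2,\infty}$. In the notation of [1], $sd=d^*+d^{*\Delta}$, $\bar sd=\bar d$ and $s^\circ d=d^\circ$.

*Hierarchical gated soft thresholding with PSI (HiGST-P)* is defined when $\chi<\infty$. For each marked node $v$ of mode $t-1<n$, define downward
$$f_v=\frac{f_{{\rm parent}(v)}}{1-\Delta_tX_v},$$
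with numerator $1$ at the root. For a non-void cell $j$, let $v$ be the last marked node on the path to $j$, possibly $j$ itself, and let its mode be $t-1$. Put
$$\epsilon_j=f_v\Big(1+\frac{2A_{t,n}}{R_t}\Big),\qquad \lambda_j=f_v\Big(1+\frac{2\bar A_t}{R_t}\Big),\qquad \Lambda=\max_j\lambda_j .$$

**Algorithm 1 (HiGST-P).** The input includes a noise level $\zeta\ge0$. Void nodes are kept at zero. Start from $x^0=0$ and $\gamma_0=\zeta+\|D^{\rm H}y\|_{(\sigma),\infty}$. For $l=0,1,\dots$:

1. Set $z=x^l+\frac12D^{\rm H}(y-Dx^l)$ and $\gamma'=\gamma_l-(\gamma_l-\zeta)/\Lambda$.
2. *Gate.* In each unmarked cell $j$ with $\|z_j\|_{(\sigma)}\le\gamma'\lambda_j/2$, set $x_j^{l+1}=0$.
3. *Shrink.* In every other cell $j$, set $x_i^{l+1}=z_i$ on marked unit blocks. On unmarked ones, set $x_i^{l+1}=(\|z_i\|_2-\gamma'\epsilon_j/2)_+\,z_i/\|z_i\|_2$, read as $0$ if $z_i=0$.
4. Set $\gamma_{l+1}=(1-a/2)\gamma_l+a\gamma'/2$.

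An iteration costs $O(MN)$ operations, and
$$\gamma_l=\zeta+q^l(\gamma_0-\zeta),\qquad q=1-\frac a{2\Lambda}\in[0,1).\tag{6}$$

Decreasing thresholds were analyzed under coherence in [13], [14]. Entrywise and groupwise thresholding are combined in [4], and leaving the known support unpenalized comes from [15]. The ingredients added here are the gate in the norm $\|\cdot\|_{(\sigma)}$, the thresholds derived from (5), and Lemma 3 below.

## III. Main Results

### A. Useful Foundations

The four lemmas of this subsection are proved in the Appendix.

Split $F$ into $p\ge0$ sets of at most $s$ unit blocks. Let $0\le\eta<1$ be such that the Gram matrices of these sets and of $I_1,\dots,I_k$ have all eigenvalues at least $1-\eta$. Put
$$\alpha=1-\eta+\theta_s,\qquad \vartheta=\frac{\alpha\theta_s}{\alpha-p\theta_s},\qquad \kappa(c)=\max\{1,\sqrt c\},$$
and assume $p\theta_s<\alpha$. Define $\vartheta^\circ$ in the same way at size $s^\circ$, requiring the eigenvalue bound only for the pieces of $F$. The choices made in [1] are $p=\lceil|F|/s\rceil$ and the Gershgorin value $\eta=(sd-1)\nu_{sd}$, where $\nu_{sd}$ is the hierarchical sub-coherence.

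**Lemma 1.** Let $u$ be supported on disjoint sets $S_1,S_2,\dots$ of at most $s$ unit blocks, all disjoint from $F$. Put $U=\sum_i\|u_{S_i}\|_2$. If $T$ is disjoint from $F$ and from all $S_i$, then
$$\|\ddot A_T^{\rm H}\ddot Au\|_2\le\kappa(|T|/s)\,\vartheta U.$$
If the Gram matrix of $S_1$ has all eigenvalues at least $1-\eta$, then $\|\ddot A_{S_1}^{\rm H}\ddot Au\|_2\ge\alpha\|u_{S_1}\|_2-\vartheta U$.

**Lemma 2.** For a vector $u$ on a cell:

(a) $\|u\|_{2,1}\le\|u\|_*$.

(b) $\|u\mathbf 1_S\|_*\le|S|\,\|u\|_{(\sigma)}$ whenever $|S|\ge\sigma$.

(c) $\|D_j^{\rm H}D_{j'}u\|_{(\sigma)}\le\omega(j,j')\|u\|_*$ for $D\in\mathcal D$ and distinct cells $j,j'$.

When $\sigma>1$, interference can exceed the threshold on single unit blocks, so shrinkage creates false positives. The next lemma shows that they do not increase the error bound in $\|\cdot\|_*$.

**Lemma 3.** Let $e\ge0$ satisfy $\|e\|_{(\sigma)}\le\epsilon$. Let $P,S$ be disjoint sets with $m=|P|+2|S|\ge2\sigma$. Define $w_i=e_i$ on $P$, $w_i=e_i+\epsilon$ on $S$, and $w_i=(e_i-\epsilon)_+$ elsewhere. Then $\|w\|_*\le m\epsilon$.

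Finally, give each non-void cell the weight
$$E_j=\begin{cases}(r_j+2b_j)\epsilon_j/a,& j\text{ marked},\\ k_n(\epsilon_j+\lambda_j)/a,& j\text{ unmarked}.\end{cases}\tag{7}$$

**Lemma 4.** Let $\chi<\infty$, let $\mathcal C$ be the set of cells of a full pattern, and put $\Phi_j=1+\sum_{j'\in\mathcal C}\omega(j,j')E_{j'}$. Then $\sum_{j\in\mathcal C}E_j=\chi$, and $\Phi_j=\epsilon_j$ for $j\in\mathcal C$. Every non-void cell satisfies $\Phi_j\le\lambda_j$ and $1\le\epsilon_j\le\lambda_j$.

### B. Exact Recovery Conditions

We begin with HiBOMP-P. Let $W=\ddot A^{\rm H}\ddot A$, and let $\|\cdot\|$ denote the operator norm induced by $\|\cdot\|_{2,\infty}$.

**Theorem 1.** Suppose that $W_{II}$ is invertible. Put $g=\|W_{JI}W_{II}^{-1}\|$ and $\ell=\|W_{II}^{-1}\|^{-1}$. The step selects a correct candidate if $g<1$ and
$$\rho\,\|W_{JO}-W_{JI}W_{II}^{-1}W_{IO}\|<(1-g)\big(\ell-\rho\|W_{IO}\|\big).\tag{8}$$

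*Remark 1.* With positive denominators cleared, the condition of [1, Thm. 1] has the form $\rho(\beta_1+\beta_2)<(1-g')\ell'$, where $g'\ge g$ and $\beta_1\ge\|W_{JO}\|$. Its proof also needs $\ell'\le\ell$ and $\beta_2\ge\|W_{IO}\|$. The printed $\ell'$ is a least singular value and the printed $\beta_2$ is the square root of a sum of norms, so neither inequality holds in general. Once these two quantities are repaired, that condition implies (8), because the left side of (8) is at most $\rho(\|W_{JO}\|+g\|W_{IO}\|)$.

**Theorem 2.** (i) The step selects a correct candidate if
$$\big(1+\kappa(\bar s/s)\big)k\vartheta+\big(\kappa(s/s^\circ)+\kappa(\bar s/s^\circ)\big)k^\circ\vartheta^\circ\rho<\alpha.\tag{9}$$
For $s^\circ=s\le\bar s$, take $\vartheta^\circ=\vartheta$ and put $\kappa=\sqrt{\bar s/s}$ and $k'=k+k^\circ\rho$. Then (9) reads
$$\eta+\big((1+\kappa)k'+p-1\big)\theta_s<1.\tag{10}$$

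(ii) Take parameters that give equality in (10), with $\eta\le(1-\frac1{sd})\theta_s$. Assume that $k^\circ=0$ or $\rho\ge1$, and that $\kappa\le k'$ or $p\le k'(k'-1)$. In any hierarchy with room for the sets involved, there are $D$ and $x$ with these parameters for which a wrong candidate attains the largest score.

*Remark 2.* With positive denominators cleared, the condition of [1, Thm. 2] implies
$$(1+\lceil\bar s/s\rceil)k\vartheta+\Big(\sqrt{\lceil s/s^\circ\rceil k^\circ\vartheta^\circ}+\lceil\bar s/s^\circ\rceil k^\circ\vartheta^\circ\Big)\rho<\alpha .$$
If $k^\circ\vartheta^\circ\le1$, this implies (9) term by term. If $k^\circ\vartheta^\circ>1$, the condition of [1] is not sufficient in general (Example 1). As in [1, Thm. 3], imposing (8) or (9) at every step gives a run with no wrong selection.

The amplitude ratio $\rho$ cannot be removed for HiBOMP-P (Example 2). The main theorem removes it for HiGST-P. Its converse uses the following assumption, which without PSI says that $N_t\ge2k_t$:

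**(H)** Every non-leaf node $v$ has at least $2b_v$ unmarked children.

**Theorem 3.** (i) If $\chi<\infty$, then for every $D\in\mathcal D$ and $x\in\Sigma$, HiGST-P with $y=Dx$ and $\zeta=0$ satisfies
$$\|x^l-x\|_{2,1}\le\chi\gamma_0q^l\qquad(l\ge0).$$

(ii) If $\chi=\infty$ and (H) holds, there are $D\in\mathcal D$ and distinct $x,x'\in\Sigma$ with $Dx=Dx'$.

*Remark 3.* Recovery is exact after finitely many iterations. The set $\{i:\|x_i^l\|_2>\chi\gamma_l\}$ always lies in the support. It equals the support once $2\chi\gamma_l$ is below the smallest nonzero $\|x_i\|_2$. Part (i) with $y=0$ shows that $D_{\operatorname{supp}(x)}$ is injective. Hence least squares on this set has zero residual exactly when it returns $x$.

**Corollary 1.** Without PSI, $\chi<\infty$ if and only if
$$\Gamma:=(d-1)\nu+\sum_{t=1}^n(k_t-1)K_t\omega_t+\max_{1\le\tau\le n}\Big\{\sum_{t=1}^{\tau}(k_t-1)K_t\omega_t+K_\tau\omega_\tau\Big\}<1.\tag{11}$$
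In that case $\chi=2K_0/(1-\Gamma)$.

*Proof.* By (5), $\chi$ is finite exactly when $R_1-2K_0\omega_1>0$, and then $\chi=2K_0/(R_1-2K_0\omega_1)$. This denominator equals $a-A_{0,n}-\max_{\tau\ge1}A_{0,\tau}$. Summation by parts shows that $A_{0,\tau}$ is the expression in braces. ∎

*Remark 4.* If all $\omega_t$ equal $d\mu_B$, then (11) is (1) with $K=K_0$. Thus (1) implies (11). For $n=d=1$ with PSI, $\chi<\infty$ is the condition of [8]. For $n=2$, (11) becomes
$$(d-1)\nu+(k_2-1)\omega_2+2(k_1-1)k_2\omega_1+k_2\max\{\omega_1,\omega_2\}<1.\tag{12}$$
Orthonormal cells and $\sigma=k_2$ give (3).

## IV. Further Discussions

### A. Reliable Recovery Under Noise

Let $y=Dx+\xi$ with $\|D^{\rm H}\xi\|_{(\sigma),\infty}\le\zeta$. This holds, for instance, with $\zeta=\sqrt{1+(d-1)\nu}\,\|\xi\|_2$.

**Theorem 4.** Let $\chi<\infty$.

(i) For every $D\in\mathcal D$ and $x\in\Sigma$, HiGST-P satisfies
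$$\|x^l-x\|_{2,1}\le\chi\zeta+\chi q^l\|D^{\rm H}y\|_{(\sigma),\infty}.$$

(ii) Under (H), there is $D\in\mathcal D$ for which every decoder has $\ell_{2,1}$ error at least $\chi\zeta$ on some admissible pair $(x,\xi)$.

### B. PSI That Does Not Overlap the Support

**Corollary 2.** Let $n=2$. Put $\psi(m)=m\omega_1/(a-m(\omega_2-\omega_1))$, read as $\infty$ if the denominator is not positive. Then $\chi<\infty$ if and only if
$$\sum_{j\text{ marked cell}}\psi(r_j+2b_j)+b_{\rm root}\max\{\psi(2k_2),\,2\psi(k_2)\}<1,\tag{13}$$
where $0\cdot\infty=0$.

*Proof.* A marked cell has $X_j=(r_j+2b_j)/a$, so $\omega_1\chi_j=\psi(r_j+2b_j)$. Also $R_1=a-k_2\Delta_2-k_2(\Delta_2)_+$, so $2k_2\omega_1/R_1$ is the maximum in (13). Thus (13) says that the lower denominators are positive and that $\omega_1X_{\rm root}<1$. ∎

Suppose the PSI identifies one active cell but none of its nonzero unit blocks, as $\Theta^{*\Delta}$ does. This replaces one copy of the maximum in (13) by $\psi(2k_2)$. The left side decreases strictly if $\omega_2<\omega_1$ and is unchanged otherwise. For orthonormal cells, identifying all active cells relaxes $(2k_1-1)k_2\omega_1<1$ to exactly $(2k_1-2)k_2\omega_1<1$.

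### C. Number of Measurements

Let $n=2$, $d=1$ and $\sigma=k_2$, and let $D$ have independent uniform entries $\pm M^{-1/2}$. Its restricted isometry constants satisfy $\delta_s\le\delta$ with probability at least $1-\varepsilon$ if $M\ge C\delta^{-2}(s\ln(eN/s)+\ln(2/\varepsilon))$ [16, Thm. 9.2].

We may take $k_2\omega_1=\delta_{2k_2}$ and $\omega_2=\delta_2$, so $\Gamma\le2k_1\delta_{2k_2}+2k_2\delta_2$. Hence (12) holds with high probability for $M$ of order $(k_1^2k_2+k_2^2)\ln N$. For $k_2=k_1^2$, this is $K_0^{4/3}\ln N$.

For such random matrices, the analysis of [5] needs fewer measurements still. The two guarantees are incomparable. The matrix in the proof of Theorem 4(ii) has $\delta_{2k_1,2k_2}\ge\Gamma$, so the condition of [5] fails for it when $1/\sqrt3\le\Gamma<1$.

## V. Proofs of Theorems

### A. Proof of Theorem 1

Normalize $\|x_I\|_{2,\infty}=1$ and put $c=Wx$. Since $c_I=W_{II}x_I+W_{IO}x_O$, we have $\|c_I\|_{2,\infty}\ge\ell-\rho\|W_{IO}\|$. Eliminating $x_I$ gives
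$$c_J=W_{JI}W_{II}^{-1}c_I+(W_{JO}-W_{JI}W_{II}^{-1}W_{IO})x_O .$$
By (8), $\|c_J\|_{2,\infty}<g\|c_I\|_{2,\infty}+(1-g)\|c_I\|_{2,\infty}$. The left side is the largest wrong score. Some correct score is at least $\|c_I\|_{2,\infty}$. ∎

### B. Proof of Theorem 2

*Part (i).* Assume $\|x_{I_1}\|_2=\|x_I\|_{2,\infty}=1$. Apply Lemma 1 to $x_I$ at size $s$ and to $x_O$ at size $s^\circ$. The candidate containing $I_1$ has score at least
$$\alpha-k\vartheta-\kappa(s/s^\circ)k^\circ\vartheta^\circ\rho.$$
Each wrong candidate has score at most $\kappa(\bar s/s)k\vartheta+\kappa(\bar s/s^\circ)k^\circ\vartheta^\circ\rho$. So (9) is sufficient, and substituting $\vartheta$ gives (10).

*Part (ii).* Write $\theta=\theta_s$ and $m=k+k^\circ+p$. Give each of the $m$ parts of $I$, $O$ and $F$ exactly $s$ unit blocks, and give $J_1$ exactly $\bar s$. Define a symmetric matrix $G$ with unit diagonal and these off-diagonal entries:

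- $-\eta/(sd-1)$ inside each of the $m$ parts;
- $-\theta/(sd)$ between two parts, and between a part and $J_1$;
- zero elsewhere.

The normalized indicator vectors $u_1,\dots,u_m$ of the parts, together with that of $J_1$, span an invariant subspace. On its orthogonal complement $G$ is positive definite. On the subspace it acts as
$$\begin{pmatrix}\alpha\,\mathrm{Id}-\theta\mathbf 1\mathbf 1^{\rm T}&-\kappa\theta\mathbf 1\\-\kappa\theta\mathbf 1^{\rm T}&1\end{pmatrix}.$$
By the Schur complement, $G\succeq0$ if $\alpha-m\theta\ge m\kappa^2\theta^2$.

We have $m\le k'+p$. Equality in (10) therefore gives $\alpha-m\theta\ge\kappa k'\theta$, $m\theta\le1$ and $\kappa k'\theta\le1$. It remains to check $m\kappa\theta\le k'$. If $\kappa\le k'$, this follows from $m\theta\le1$. If $p\le k'(k'-1)$, it follows from $m\le k'^2$ and $\kappa k'\theta\le1$.

Let $D=G^{1/2}$. All off-diagonal entries of $G$ have modulus at most $\theta/(sd)$, and those between $I_1$ and $J_1$ equal $-\theta/(sd)$. So $D$ has $\theta_s=\theta$.

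Let $x$ have coefficient $1$ on each $u_i$ in $I$ and coefficient $\rho$ on each $u_i$ in $O$. The normal equations give $\ddot Ax=D(x+c\sum_Fu_i)$, where $\alpha c=\theta(k'+pc)=\vartheta k'$. Every correct score is then $\alpha-\vartheta k'$, and the score of $J_1$ is $\kappa\vartheta k'$. These agree by equality in (10). ∎

### C. Proof of Theorems 3(i) and 4(i)

It suffices to prove Theorem 4(i). Fix a full pattern containing the active nodes of $x$, with cell set $\mathcal C$. For $h=x^l-x$, consider the invariant
$$h_j=0\quad(j\notin\mathcal C),\qquad \|h_j\|_*\le\gamma_lE_j\quad(j\in\mathcal C).\tag{14}$$
We first show that one iteration preserves (14), for any value $\gamma_l\ge\zeta$. Write $h'=x^{l+1}-x$.

*The gradient step.* We have $z-x=(\mathrm{Id}-\frac12D^{\rm H}D)h+\frac12D^{\rm H}\xi$. The eigenvalues of $D_i^{\rm H}D_i$ lie within $(d-1)\nu$ of $1$. For a unit block $i$ in a non-void cell $j$, this gives
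$$\|z_i-x_i\|_2\le\Big(1-\frac{1-(d-1)\nu}2\Big)\|h_i\|_2+\frac{\omega_n}2\big(\|h_j\|_{2,1}-\|h_i\|_2\big)+\frac12\|c_i\|_2,$$
where $c=D_j^{\rm H}\big(\xi-\sum_{j'\ne j}D_{j'}h_{j'}\big)$. With $e=|c|+\omega_n\|h_j\|_{2,1}\mathbf 1$, this is
$$|z_j-x_j|\le(1-a/2)|h_j|+e/2.\tag{15}$$
Lemma 2(a), Lemma 2(c), (14) and $\Phi_j\le\Lambda$ yield
$$\|e\|_{(\sigma)}\le\zeta+\gamma_l(\Phi_j-1)=\gamma_l\Phi_j-(\gamma_l-\zeta)\le\gamma'\Phi_j.\tag{16}$$

*Case 1: $j\notin\mathcal C$.* Void cells stay zero. Any other such cell is unmarked and has $x_j=h_j=0$. By (15), (16) and Lemma 4, $\|z_j\|_{(\sigma)}\le\gamma'\lambda_j/2$. The gate gives $h_j'=0$.

*Case 2: $j\in\mathcal C$ and the gate sets it to zero.* Then $j$ is unmarked. Let $S$ be its $k_n\ge\sigma$ unit blocks in the pattern. Since $x_j$ vanishes off $S$, (15) gives
$$|h_j'|=|x_j|\le(1-a/2)|h_j|+(e/2+|z_j|)\mathbf 1_S .$$
Here $\Phi_j=\epsilon_j$. By Lemma 2(b), (16) and the gate inequality, the last term has $\|\cdot\|_*$ at most $k_n\gamma'(\epsilon_j+\lambda_j)/2=a\gamma'E_j/2$.

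*Case 3: $j\in\mathcal C$ and step 3 is applied.* Let $P$ be the marked unit blocks of $j$, and let $S$ be its $b_j$ unmarked unit blocks in the pattern. Put $\epsilon=\gamma'\epsilon_j$, so that $\|e\|_{(\sigma)}\le\epsilon$ by (16).

Step 3 leaves $z_i$ unchanged on $P$ and moves it by at most $\epsilon/2$ on $S$. Elsewhere $x_i=0$ and $\|h_i'\|_2\le(\|z_i\|_2-\epsilon/2)_+$. With $w$ as in Lemma 3, (15) gives
$$|h_j'|\le(1-a/2)|h_j|+w/2 .$$
If $r_j+2b_j\ge2\sigma$, as is true for every unmarked cell, Lemma 3 gives $\|w\|_*\le(r_j+2b_j)\epsilon$. Otherwise $b_j=0$ and $r_j\ge\sigma$ by (4). The unit blocks outside $P$ are then void, so we may replace $w$ by $e\mathbf 1_P$, and Lemma 2(b) gives the same bound. By (7) and $\epsilon_j\le\lambda_j$, this bound is at most $a\gamma'E_j$.

In Cases 2 and 3 we conclude that
$$\|h_j'\|_*\le(1-a/2)\gamma_lE_j+a\gamma'E_j/2=\gamma_{l+1}E_j .$$
So (14) is preserved.

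*The starting value.* Put $\zeta'=\zeta+\|D^{\rm H}y\|_{(\sigma),\infty}$, so that $\|D^{\rm H}Dx\|_{(\sigma),\infty}\le\zeta'$. The zero vector is then a measurement of $x$ with noise $-Dx$ of level $\zeta'$.

Run the iteration on this zero measurement, with noise level $\zeta'$ and a starting value so large that (14) holds. Such a value exists because $E_j>0$ on $\mathcal C$. All iterates are zero, and the values $\gamma_l$ tend to $\zeta'$. Hence $\|x_j\|_*\le\zeta'E_j$ for $j\in\mathcal C$. This is (14) at $l=0$ for the actual run.

Thus (14) holds for all $l$. Lemmas 2(a) and 4 give $\|x^l-x\|_{2,1}\le\gamma_l\sum_{j\in\mathcal C}E_j=\chi\gamma_l$, and (6) completes the proof. ∎

### D. Proof of Theorems 3(ii) and 4(ii)

The construction is a multi-mode version of the equiangular examples in [8], [17].

*A doubled pattern.* Start from the marked nodes. For each marked $v$ of mode $t-1$ with $b_v>0$, choose $\tau\ge t$ with $A_{t,\tau}=\bar A_t$. Grow unmarked nodes below $v$ according to the budgets, but take twice as many children at mode $\tau$. Assumption (H) permits this, and it adds $2b_vK_t$ unit blocks.

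Let $L$ be the set of unit blocks of the resulting tree. Halving each doubled family gives two full patterns that together cover $L$. Hence every vector supported on $L$ is a difference of two members of $\Sigma$.

*A scalar matrix.* Define $B$ on $L$ by $B_{ii}=1-(d-1)\nu$, and $B_{ii'}=-\omega_t$ if $i,i'$ separate at mode $t$. For a node $u$ of mode $t$, let $B^u$ be the principal submatrix on the unit blocks under $u$, plus $\omega_t\mathbf 1\mathbf 1^{\rm T}$. Then $B^{\rm root}=B$, and $B^u=a$ at a unit block. For $v$ of mode $t-1$,
$$B^v=\bigoplus_{u\text{ child of }v}B^u-\Delta_t\mathbf 1\mathbf 1^{\rm T}.\tag{17}$$

Let $u$ be an unmarked child of a marked $v$. A node of mode $t'-1$ in the subtree of $u$ has $2K_{t'-1}$ unit blocks if $t'\le\tau$, and $K_{t'-1}$ otherwise. Iterating (17) gives
$$B^u\mathbf 1=(a-A_{t,n}-A_{t,\tau})\mathbf 1=R_t\mathbf 1.\tag{18}$$

*Realization.* Let $o=d^{-1/2}\mathbf 1\in\mathbb R^d$. On the columns of $L$, put
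$$G=B\otimes oo^{\rm T}+(1+\nu)\,\mathrm{Id}\otimes(\mathrm{Id}-oo^{\rm T}),$$
and extend $G$ by the identity on the other columns. Its diagonal blocks on $L$ have unit diagonal and off-diagonal entries $-\nu$. Its other blocks are $-\omega_too^{\rm T}$ or zero, so a $\sigma\times\sigma$ array of them between two cells has norm at most $\sigma\omega_t$.

Therefore $D=G^{1/2}\in\mathcal D$ whenever $B\succeq0$. The same holds if the off-diagonal entries of $B$ are first multiplied by a factor in $(0,1]$.

*Proof of Theorem 3(ii).* We claim that $B\succ0$ implies $\chi<\infty$. If $B\succ0$, every $B^u$ is positive definite. By (18), each $R_t$ used in (5) is positive. Moreover, the numbers $\mathbf 1^{\rm T}(B^u)^{-1}\mathbf 1$ for the unmarked children of a marked $v$ sum to $2b_vK_t/R_t$.

Suppose that $\mathbf 1^{\rm T}(B^u)^{-1}\mathbf 1=\chi_u$ for the marked children of $v$. This holds at unit blocks. The determinant lemma and the Sherman–Morrison formula, applied to (17), give
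$$1-\Delta_tX_v=\frac{\det B^v}{\prod_u\det B^u}>0,\qquad \mathbf 1^{\rm T}(B^v)^{-1}\mathbf 1=\chi_v .$$
The claim follows by induction.

So if $\chi=\infty$, then $B$ is not positive definite. Its diagonal is positive. By continuity, scaling its off-diagonal entries by some factor in $(0,1]$ makes it positive semidefinite and singular. Realize the scaled matrix, and let $\pi\ne0$ be a null vector of it. Writing $\pi\otimes o=x-x'$ with $x,x'\in\Sigma$ gives $Dx=Dx'$. ∎

*Proof of Theorem 4(ii).* Let $\chi<\infty$. For $i\in L$, let $v$ be its nearest marked proper ancestor, of mode $t-1$. Put $\pi_i=f_v/R_t>0$, recalling that $R_n=a$.

A marked non-leaf child $u$ of $v$ satisfies $X_uf_u=\chi_uf_v$. By upward induction, the sum of $\pi$ under any marked non-leaf node $v$ is $X_vf_v$. In particular, $\sum_i\pi_i=\chi$.

Expand $(B\pi)_i$ by (17) along the path to $i$. Each marked proper ancestor $v'$, of mode $t'-1$, subtracts $\Delta_{t'}X_{v'}f_{v'}=f_{v'}-f_{{\rm parent}(v')}$. These terms sum to $f_v-1$. The remaining terms give $R_t\pi_i$, by (18) if $i$ is unmarked and by $R_n=a$ if it is marked. Thus $B\pi=\mathbf 1$.

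The off-diagonal entries of $B$ are nonpositive, so $\operatorname{diag}(\pi)B\operatorname{diag}(\pi)$ is strictly diagonally dominant. Hence $B\succ0$, and we may realize it.

Write $h=2\zeta\,\pi\otimes o=x-x'$ with $x,x'\in\Sigma$, and put $\xi=Dh/2$. Each unit block of $D^{\rm H}\xi$ has norm $\zeta$ or $0$, so both $\xi$ and $-\xi$ are admissible. Now $Dx-\xi=Dx'+\xi$ and $\|x-x'\|_{2,1}=2\chi\zeta$. Any decoder errs by at least $\chi\zeta$ on one of these two instances. ∎

## VI. Examples

In all examples $n=2$, $d=1$, and there is no PSI. The vectors $e_i$ are orthonormal. Columns not listed are orthogonal to all others.

**Example 1 (the conditions of [1] as printed).** Let $N_2=2$, $k_2=1$, $k_1=401$ and $\mu=1/100$. The first cell is $\{e_1,e_2\}$. For $1\le i\le400$, a further cell contains
$$c_i=\mu(e_2-e_1)+\sqrt{1-2\mu^2}\,e_{i+2}.$$
Let $y=e_1+\frac17\sum_ic_i$. Its correlations with $e_1$ and $e_2$ are $3/7$ and $4/7$, and all others are below $1/5$. HiBOMP-P therefore enters the first cell and selects the wrong column $e_2$.

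At this step $\rho=1/7$ and $k^\circ\mu=4$. The quantities in [1, Thm. 1] are $G_*=0$ and $G_\circ=4/(7-2)=0.8$. Those in [1, Thm. 2] are $\overline G_*=0.014$ and $\overline G_\circ=0.8$. Both printed conditions hold, although the selection is wrong.

**Example 2 (HiBOMP-P has no amplitude-free guarantee).** Let $k_1=k_2=2$ and let $\mu\in(0,1)$ be arbitrarily small. The first cell contains $e_1,e_2,e_3$, and the second contains $c=\mu e_3+\sqrt{1-\mu^2}\,e_4$. For $y=2e_1+\frac\mu2e_2+c$, the algorithm enters the first cell and selects $e_1$ and then $e_3$. It misses $e_2$.

**Example 3 (OMP and $\ell_1$ minimization).** Let $k_1=1$ and $\sigma=k_2=s>m\ge2$. The first cell contains $e_1,\dots,e_s$, and $y=\sum_{i\le s}e_i$. In the span of $y$ and $m-1$ new orthogonal directions, choose orthonormal $c_1,\dots,c_m$ with $y=\sqrt{s/m}\sum_ic_i$. Place them in $m$ further cells.

Then $\omega_2=0$ and $\Gamma=s\omega_1=m^{-1/2}$, which can be arbitrarily small. Yet OMP first selects some $c_i$, since $\sqrt{s/m}>1$. Also $\ell_1$ minimization fails, since the wrong representation has norm $\sqrt{sm}<s$. So Theorem 3 does not follow from any condition that guarantees correct selection by OMP or success of $\ell_1$ minimization.

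## VII. Conclusions

We corrected and sharpened the ERCs of HiBOMP-P. We also showed that, under (H), $\chi<\infty$ is the exact condition for recovering $\Sigma$ over the class $\mathcal D$, and that $\chi$ is the minimax noise amplification.

The results have three limits. The sharpness of (10) is proved only in the range of Theorem 2(ii). The converses are worst-case statements over $\mathcal D$, with no restriction on the number of rows. Finally, HiGST-P needs upper bounds on the coherences, the budgets and the noise. We leave open whether an efficient algorithm attains the exact threshold when each mode $t$ has its own scale $K_t$.

## Appendix

### A. Proof of Lemma 1

Write $\ddot Au=Du+D_Fw$. Let $F_1,\dots,F_p$ be the pieces of $F$, and put $V=\sum_i\|w_{F_i}\|_2$. The equation $D_{F_i}^{\rm H}\ddot Au=0$ gives
$$(1-\eta)\|w_{F_i}\|_2\le\theta_s\big(U+V-\|w_{F_i}\|_2\big).$$
Summing yields $\alpha V\le p\theta_s(U+V)$, and hence $\theta_s(U+V)\le\vartheta U$.

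We have $\ddot A_T^{\rm H}\ddot Au=D_T^{\rm H}(Du+D_Fw)$. If $|T|\le s$, its norm is at most $\theta_s(U+V)$. If $|T|>s$, average the squared bound over the $s$-subsets of $T$. Finally,
$$\|\ddot A_{S_1}^{\rm H}\ddot Au\|_2\ge(1-\eta)\|u_{S_1}\|_2-\theta_s\big(U+V-\|u_{S_1}\|_2\big)\ge\alpha\|u_{S_1}\|_2-\vartheta U.\qquad∎$$

### B. Proof of Lemma 2

For (a), take $g=\mathbf 1$ in the definition of $\|\cdot\|_*$.

For (b), averaging over $\sigma$-subsets gives $\|u_S\|_2\le\sqrt{|S|}\,\|u\|_{(\sigma)}$. The same holds for $g$, and the Cauchy–Schwarz inequality gives the claim.

For (c), let $c$ be a unit vector supported on $\sigma$ unit blocks of $j$. Definition 4 gives $\|D_{j'}^{\rm H}D_jc\|_{(\sigma)}\le\sqrt\sigma\,\omega(j,j')$. Hence $|c^{\rm H}D_j^{\rm H}D_{j'}u|\le\sqrt\sigma\,\omega(j,j')\|u\|_*$. Maximize over $c$ and divide by $\sqrt\sigma$. ∎

### C. Proof of Lemma 3

Let $e^\downarrow$ be the decreasing rearrangement of $e$, so that $e^\downarrow_\sigma\le\epsilon$. Put $c=(m/\sigma-1)\epsilon\ge\epsilon$. Then $w\le e+c\mathbf 1$.

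Let $U=\{i\notin P\cup S:e_i>\epsilon\}$ and $V=P\cup S\cup U$. Then
$$\|w\|_1=\sum_{i\in V}e_i+(|S|-|U|)\epsilon\le\sum_{i\le\sigma}e_i^\downarrow+\big((|V|-\sigma)_++|S|-|U|\big)\epsilon .$$
If $|V|\ge\sigma$, the last coefficient equals $m-\sigma$. Otherwise it is at most $|V|<\sigma\le m-\sigma$. Thus $\|w\|_1\le\sum_{i\le\sigma}(e_i^\downarrow+c)$.

For $g\ge0$ with $\|g\|_{(\sigma)}\le1$, the rearrangement and Cauchy–Schwarz inequalities give
$$\sum_ig_iw_i\le\sum_i(g_i-g_\sigma^\downarrow)_+w_i+g_\sigma^\downarrow\|w\|_1\le\sum_{i\le\sigma}g_i^\downarrow(e_i^\downarrow+c)\le\sigma(\epsilon+c)=m\epsilon.\qquad∎$$

### D. Proof of Lemma 4

Let $E(u)$ be the total weight of the cells of $\mathcal C$ in the subtree of $u$. Consider an unmarked cell whose nearest marked ancestor $v$ has mode $t-1$. Since $R_t+A_{t,n}+\bar A_t=a$, its weight is $2k_nf_v/R_t$. So an unmarked node $u$ of the pattern, of mode $t'<n$ and with nearest marked ancestor $v$, has $E(u)=2K_{t'}f_v/R_t$.

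A marked cell has $E_j=X_jf_j$. Upward induction using (5) and $X_uf_u=\chi_uf_{{\rm parent}(u)}$ gives $E(v)=X_vf_v$ at every marked non-leaf node. At the root this equals $\chi$.

Let $u_0,\dots,u_{n-1}=j$ be the path to a non-void cell. The number $\omega(j,j')$ is the sum of $\Delta_{t'}$ over those $t'$ for which $j'$ lies in the subtree of $u_{t'-1}$. Therefore
$$\Phi_j=1+\sum_{t'=1}^n\Delta_{t'}E(u_{t'-1}).$$
Let $v=u_{t-1}$ be the last marked node of the path, and let $u_{\tau-1}$ be its last node in the pattern. The terms with $t'\le t$ telescope to $f_v-1$, and those with $t'>\tau$ vanish. Hence
$$\Phi_j=f_v\big(1+2A_{t,\tau}/R_t\big)\le\lambda_j .$$
If $j\in\mathcal C$, then $\tau=n$ and $\Phi_j=\epsilon_j$. All weights are positive, so $\Phi_j\ge1$. Every non-void cell belongs to some full pattern, which gives $1\le\epsilon_j\le\lambda_j$. ∎
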